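\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Ke}{\mathcal{K}^e}
\newcommand{\Kinfe}{\mathcal{K}_{\infty}^e}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{Verifying Rectified Control Barrier Functions\\ by Inverting Their Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
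\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Ong, Cohen, Molnar, and Ames on rectified control barrier functions (ReCBFs). For a control affine system with unbounded inputs and a constraint of weak relative degree $r\geq2$, the theorem says that a ReCBF is a control barrier function, provided some rectifier is inactive wherever the relative degree is lost. We observe that, near any state where the zero input fails, the recursion defining the ReCBF can be run backwards. The theorem then follows from the chain rule, with no formula for the input coefficient and no separate treatment of $r=2$. We also establish the continuous differentiability of the ReCBF, which the original proof leaves implicit for $r>2$. A chain of integrators illustrates the argument.
\end{abstract}

\section{Introduction}
A control barrier function (CBF) \cite{AmesTAC17} turns a safety requirement into one affine inequality on the input. Certifying a candidate CBF means showing that this inequality can be met at every state near the safe set. This is hardest when the input affects only a high derivative of the safety constraint.

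Exponential and high-order CBFs \cite{NguyenACC16,XiaoTAC22,TanTAC22} differentiate the constraint until the input appears, but their inequality can become infeasible where the coefficient of the input vanishes. Backstepping \cite{TaylorCDC22} yields an ordinary CBF, at the cost of a cascade structure and the design of virtual controllers.

Ong, Cohen, Molnar, and Ames \cite{OngLCSS24} proposed a third construction, the rectified CBF (ReCBF). It subtracts from the constraint a sequence of penalties, each active only where the preceding function violates the barrier inequality under zero input. Their main theorem \cite[Thm.~3]{OngLCSS24} treats unbounded inputs and any weak relative degree $r\geq2$. It shows that the result is a CBF if some penalty is inactive wherever the relative degree is lost. The proof differentiates through all levels of the recursion to obtain a product formula for the input coefficient, and then studies the zeros of that product.

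To our knowledge, this is the only existing proof for general $r$. The later optimal-decay \cite{OngOD25} and activated backstepping \cite{Gacsi25} variants are developed for $r=2$. For larger $r$, Kim, Diagne, and Krsti\'c \cite{Kim25} raise the concern that the rectifiers may need up to $r-1$ continuous derivatives.

Our contribution is a proof of \cite[Thm.~3]{OngLCSS24}, under its original hypotheses, that never calculates the input coefficient. Where all penalties are active, each step of the recursion is invertible. The successive barrier candidates and the successive derivatives of the constraint are then smooth functions of one another, so the input first appears at the same place in both lists. We keep one observation from \cite{OngLCSS24}, that an inactive penalty deactivates all later ones, and reprove it in a way that also settles differentiability. The inversion is modeled on the classical triangular changes of variables in feedback linearization \cite{Isidori95} and backstepping \cite{KKK95}, although we use no result from either theory.

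\section{Preliminaries and Problem Formulation}
\subsection{Control Barrier Functions}
We work with the system\footnote{As in \cite{OngLCSS24}, \emph{smooth} means having as many continuous derivatives as needed; Remark~\ref{remark:smooth} gives a count. We write $\Ke$ for the continuous, strictly increasing functions $\R\to\R$ that vanish at zero, and $\Kinfe$ for those that are also onto. For a scalar or vector valued $\va$ with Jacobian $D\va$, the Lie derivatives are $L_{\vf}\va=(D\va)\vf$ and $L_{\vg}\va=(D\va)\vg$. Finally, $\ReLU(s)=\max\{0,s\}$.}:
\begin{equation}\label{eq:sys}
    \dot{\vx}=\vf(\vx)+\vg(\vx)\vu,\qquad \vx\in\R^n,\quad \vu\in\R^m,
\end{equation}
and a safety constraint $\psi(\vx)\geq0$, where $\vf$, $\vg$, and $\psi$ are smooth on $\R^n$.

\begin{definition}[\cite{AmesTAC17,OngLCSS24}]
A $C^1$ function $h:\R^n\to\R$ is a \emph{CBF} for \eqref{eq:sys} on $\mc{S}\coloneqq\{\vx:h(\vx)\geq0\}$ if, for some $\alpha\in\Ke$, the inequality:
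\begin{equation}\label{eq:cbf}
    \sup_{\vu\in\R^m}\{L_{\vf}h(\vx)+L_{\vg}h(\vx)\vu\}\geq-\alpha(h(\vx))
\end{equation}
holds throughout an open set $\mc{E}\supset\mc{S}$.
\end{definition}

At a state with $L_{\vg}h(\vx)\neq\vzero$ the supremum is $+\infty$, so \eqref{eq:cbf} is automatic (cf.\ \cite{Jankovic18}).

\begin{definition}[\cite{TanTAC22,OngLCSS24}]
The function $\psi$ has \emph{relative degree} $r$ at $\vx$ if $L_{\vg}L_{\vf}^{k}\psi(\vx)=\vzero$ for $0\leq k\leq r-2$ and $L_{\vg}L_{\vf}^{r-1}\psi(\vx)\neq\vzero$. It has \emph{weak relative degree} $r$ on $\mc{E}$ if the first condition holds everywhere on $\mc{E}$ and the second holds somewhere on $\mc{E}$.
\end{definition}

\subsection{Rectified Control Barrier Functions}
\begin{definition}[\cite{OngLCSS24}]\label{def:recbf}
Fix $r\geq2$ and let $\mc{I}=\{1,\dots,r-1\}$. Choose smooth $\alpha_0\leq\dots\leq\alpha_{r-1}$ in $\Ke$ and, for $i\in\mc{I}$, smooth $\gamma_i\in\Kinfe$ whose derivative vanishes at zero and nowhere else. Set $h_0\coloneqq\psi$ and, for $i\in\mc{I}$:
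\begin{subequations}\label{eq:rec}
\begin{align}
    \psi_i&\coloneqq L_{\vf}h_{i-1}+\alpha_{i-1}(h_{i-1}),\label{eq:psi}\\
    h_i&\coloneqq h_{i-1}-\ReLU(-\gamma_i(\psi_i)).\label{eq:h}
\end{align}
\end{subequations}
The \emph{ReCBF} is $h\coloneqq h_{r-1}$.
\end{definition}

Since $h\leq\psi$, every state in $\mc{S}$ satisfies the safety constraint. The function $\alpha_{r-1}$ does not enter $h$ and may be taken equal to $\alpha_{r-2}$. We use it to define $\psi_r$ by \eqref{eq:psi}, so that $\psi_r(\vx)\geq0$ says that $\vu=\vzero$ meets the barrier inequality for $h$ at $\vx$.

Step $i$ is called \emph{active} where $\psi_i<0$. There, \eqref{eq:rec} reads:
\begin{equation}\label{eq:active}
    h_i=h_{i-1}+\gamma_i\big(L_{\vf}h_{i-1}+\alpha_{i-1}(h_{i-1})\big).
\end{equation}
Our task is to show that $h$ is $C^1$, and that $L_{\vg}h\neq\vzero$ at the states of $\mc{E}$ where $\psi_r<0$.

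\section{Verification of Rectified CBFs}
\subsection{Nested Activation}
We first show that the recursion is well defined and that its active regions shrink from one step to the next. The second fact appears in the proof of \cite[Thm.~3]{OngLCSS24}.

\begin{lemma}\label{lemma:nested}
In Definition~\ref{def:recbf}, for every $i\in\mc{I}$, the function $h_i$ is $C^1$ and:
\begin{equation}\label{eq:nested}
    \psi_i(\vx)\geq0\implies\psi_{i+1}(\vx)\geq0,\qquad\forall\vx\in\R^n.
\end{equation}
\end{lemma}
\begin{proof}
Assume both claims for all smaller indices in $\mc{I}$. Then $\psi_i$ is continuous, and steps $1,\dots,i$ are all active on the open set $\mc{A}=\{\psi_i<0\}$. Hence $\psi_i$ agrees on $\mc{A}$ with the smooth function $\bar\psi_i:\R^n\to\R$ obtained by using \eqref{eq:active} in place of \eqref{eq:h} at every step. By continuity $\bar\psi_i=\psi_i=0$ on $\partial\mc{A}$. Since $\gamma_i(0)=\gamma_i'(0)=0$, the smooth function $\gamma_i(\bar\psi_i)$ vanishes on $\partial\mc{A}$ together with its gradient.

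The difference $h_i-h_{i-1}$ equals $\gamma_i(\bar\psi_i)$ on $\mc{A}$ and zero elsewhere. It is therefore $C^1$, with zero value and zero gradient outside $\mc{A}$. Thus, outside $\mc{A}$:
\begin{equation*}
    \psi_{i+1}=L_{\vf}h_{i-1}+\alpha_i(h_{i-1})\geq\psi_i\geq0.\qedhere
\end{equation*}
\end{proof}

Nearly all of this proof concerns differentiability. If that is granted, as it is in \cite{OngLCSS24}, the last display is immediate: where $\psi_i\geq0$, the function $h_i-h_{i-1}$ attains its maximum value zero, so its gradient vanishes.

\subsection{Arbitrary Weak Relative Degree}
We now prove the main theorem.

\begin{theorem}[{\cite[Thm.~3]{OngLCSS24}}]\label{theorem:main}
Let $h$ be the ReCBF of Definition~\ref{def:recbf} and $\mc{S}=\{h\geq0\}$. Suppose that $\psi$ has weak relative degree $r$ on an open set $\mc{E}\supset\mc{S}$, and that each $\vx\in\mc{E}$ satisfies:
\begin{equation}\label{eq:hyp}
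    L_{\vg}L_{\vf}^{r-1}\psi(\vx)=\vzero\implies\exists\, i\in\mc{I},\ \psi_i(\vx)\geq0.
\end{equation}
Then $h$ is a CBF for \eqref{eq:sys} on $\mc{S}$, and \eqref{eq:cbf} holds on $\mc{E}$ with $\alpha=\alpha_{r-1}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:nested}, $h$ is $C^1$. Fix $\vx\in\mc{E}$. If $\psi_r(\vx)\geq0$, take $\vu=\vzero$. Otherwise, by \eqref{eq:nested}, every step is active at $\vx$ and hence near $\vx$, and by \eqref{eq:hyp}, $\psi$ has relative degree $r$ at $\vx$. We show that $L_{\vg}h(\vx)\neq\vzero$.

For lists $\va,\vb$ of smooth functions near $\vx$, write $\va\sim\vb$ if each is a smooth function of the other near $\vx$. If $\va=F(\vb)$, then $L_{\vf}\va=DF(\vb)L_{\vf}\vb$, and likewise for $\vg$. So $\va\sim\vb$ implies:
\begin{subequations}
\begin{gather}
    (\va,L_{\vf}\va)\sim(\vb,L_{\vf}\vb),\label{eq:rule-f}\\
    L_{\vg}\va(\vx)=\vzero\iff L_{\vg}\vb(\vx)=\vzero.\label{eq:rule-g}
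\end{gather}
\end{subequations}

Because $\gamma_i'\neq0$ on $(-\infty,0)$, equation \eqref{eq:active} can be inverted smoothly near $\vx$:
\begin{equation*}
    L_{\vf}h_{i-1}=\gamma_i^{-1}(h_i-h_{i-1})-\alpha_{i-1}(h_{i-1}).
\end{equation*}
Thus $(h_{i-1},h_i)\sim(h_{i-1},L_{\vf}h_{i-1})$ for all $i\in\mc{I}$. Put:
\begin{equation*}
    \vz_k\coloneqq(h_0,\dots,h_k),\qquad \vy_k\coloneqq(\psi,\dots,L_{\vf}^k\psi).
\end{equation*}
For $k\leq r-2$ we get $\vz_{k+1}\sim(\vz_k,L_{\vf}\vz_k)$, while $\vy_{k+1}\sim(\vy_k,L_{\vf}\vy_k)$ holds trivially. Since $\vz_0=\vy_0$, induction with \eqref{eq:rule-f} gives:
\begin{equation}\label{eq:equiv}
    \vz_k\sim\vy_k,\qquad 0\leq k\leq r-1.
\end{equation}

Relative degree $r$ at $\vx$ means that $L_{\vg}\vy_{r-2}(\vx)=\vzero$ and $L_{\vg}\vy_{r-1}(\vx)\neq\vzero$. By \eqref{eq:rule-g}, the same holds for $\vz_{r-2}$ and $\vz_{r-1}=(\vz_{r-2},h)$. Hence $L_{\vg}h(\vx)\neq\vzero$.
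\end{proof}

The lists in \eqref{eq:equiv} need not be coordinates on the state space, so there is no rank condition to check. The only functions inverted are the scalar functions $\gamma_i$.

\begin{remark}[Comparison to \cite{OngLCSS24}]
With $\Theta_i(s)=\ReLU(-\gamma_i(s))$, the original proof rests on the identity:
\begin{equation}\label{eq:product}
    L_{\vg}h=(-1)^{r-1}\Big(\prod_{i\in\mc{I}}\Theta_i'(\psi_i)\Big)L_{\vg}L_{\vf}^{r-1}\psi,
\end{equation}
which it obtains by repeated substitution. That substitution is where the work lies, because differentiating \eqref{eq:rec} does not give a closed recursion for $L_{\vg}h_i$. It brings in $L_{\vg}L_{\vf}h_{i-1}$, which brings in $L_{\vg}L_{\vf}^2h_{i-2}$, and so on. Derivatives of the rectifiers up to order $r-1$ arise, and the terms containing the higher ones must be seen to drop out. The zeros of \eqref{eq:product} are then located by the case analysis developed for $r=2$. The proof above needs neither \eqref{eq:product}, nor the expansion behind it, nor that case analysis.
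\end{remark}

\begin{remark}[Smoothness]\label{remark:smooth}
It suffices that $\psi$ be $C^r$, that $\vf$ be $C^{r-1}$, and that $\alpha_{i-1}$ and $\gamma_i$ be $C^{r-i}$ for $i\in\mc{I}$. Indeed, $\bar\psi_i$ is then $C^{r-i}$, and the maps relating $\vz_k$ and $\vy_k$ are $C^{r-k}$. For $r=2$ this asks only for $C^1$ functions $\alpha_0$ and $\gamma_1$, so \cite[Thm.~1]{OngLCSS24} is included.

Moreover, \eqref{eq:rec} depends only on the restriction of $\gamma_i$ to $(-\infty,0]$, so any smooth extension of that restriction may be used in \eqref{eq:active}. Extending by $-s^2$ shows that Lemma~\ref{lemma:nested} and Theorem~\ref{theorem:main} hold with $\gamma_i(s)=s|s|$ for every $r$, even though $\Theta_i$ is then not twice differentiable. For the recursion \eqref{eq:rec} with ordered $\alpha_i$, the additional smoothness discussed in \cite{Kim25} is thus not needed to make $h$ continuously differentiable.
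\end{remark}

\subsection{Mixed-Input Relative Degrees}
The equivalence \eqref{eq:equiv} does not involve $\vg$, so it also applies when some inputs enter lower derivatives of $\psi$. This gives the following by-product, which makes no weak relative degree assumption.

\begin{theorem}\label{theorem:mixed}
Let $h$ be the ReCBF of Definition~\ref{def:recbf}, and let $\mc{E}\supset\mc{S}=\{h\geq0\}$ be open. Suppose that, at each $\vx\in\mc{E}$ where all steps are active, one of the following holds:
\begin{enumerate}
    \item[(a)] $L_{\vg}L_{\vf}^{r-1}\psi(\vx)$ is not in the span of the row vectors $L_{\vg}L_{\vf}^{k}\psi(\vx)$, $0\leq k\leq r-2$;
    \item[(b)] $r=2$, $L_{\vg}L_{\vf}\psi(\vx)=\vzero$, and $L_{\vg}\psi(\vx)\neq\vzero$.
\end{enumerate}
Then $h$ is a CBF for \eqref{eq:sys} on $\mc{S}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:nested}, it again suffices to show $L_{\vg}h(\vx)\neq\vzero$ at such states. In case (a), choose $\vv\in\R^m$ orthogonal to the lower order rows but not to $L_{\vg}L_{\vf}^{r-1}\psi(\vx)$. Then $\psi$ has relative degree $r$ at $\vx$ for the single input field $\vg\vv$, and the preceding proof gives $L_{\vg}h(\vx)\vv\neq0$. In case (b), \eqref{eq:active} gives $L_{\vg}h=(1+\gamma_1'(\psi_1)\alpha_0'(\psi))L_{\vg}\psi$ at $\vx$, and the scalar factor is at least one.
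\end{proof}

This recovers the mixed-input result \cite[Thm.~2]{OngLCSS24}. There $r=2$, and the rows $L_{\vg}\psi$ and $L_{\vg}L_{\vf}\psi$ are assumed independent where both are nonzero, and not both zero where $\psi_1<0$. At an active state, (a) therefore holds if $L_{\vg}L_{\vf}\psi\neq\vzero$, and (b) holds otherwise.

\section{Example}
We illustrate the argument by lengthening the double integrator example of \cite{OngLCSS24} to a chain of $r\geq2$ integrators:
\begin{equation*}
    \dot{\vx}=\begin{bmatrix}x_2&\cdots&x_r&u\end{bmatrix}^\top,\qquad\psi(\vx)=1-x_1^2,
\end{equation*}
with $\alpha_i(s)=s$ and $\gamma_i(s)=s|s|$. Here $L_{\vg}L_{\vf}^k\psi=0$ for $k\leq r-2$ and $L_{\vg}L_{\vf}^{r-1}\psi=-2x_1$. The relative degree is lost only when $x_1=0$, and there $\psi_1=1-x_1^2-2x_1x_2=1$. Hence \eqref{eq:hyp} holds on $\R^r$, and $h$ is a CBF for every $r$ by Theorem~\ref{theorem:main} and Remark~\ref{remark:smooth}.

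For $r=3$ the inversion can be displayed in full. Where both steps are active, $p=\sqrt{h_0-h_1}$ and $q=\sqrt{h_1-h_2}$ are positive, and:
\begin{gather*}
    \psi=h_0,\qquad L_{\vf}\psi=-h_0-p,\\
    L_{\vf}^2\psi=h_0+\frac{3p+1}{2}-\frac{q}{2p}.
\end{gather*}
In this region $x_1\neq0$, so $L_{\vf}^2\psi$ has a nonzero partial derivative in $x_3$. Since $h_0$ and $h_1$ do not depend on $x_3$, the last formula forces $L_{\vg}h=\partial h_2/\partial x_3\neq0$.

\section{Discussion and Conclusions}
We derived the main theorem of \cite{OngLCSS24} from two facts. All steps of the recursion are active wherever the zero input fails, and an active step is invertible. The first fact also yields continuous differentiability, and the second removes the calculation of the input coefficient. The same reasoning covers the other two theorems of \cite{OngLCSS24}.

As in the original theorem, inputs are unbounded and the inequality \eqref{eq:cbf} is not strict. We make no claim about the continuity of optimization-based controllers built from $h$, for which \cite{OngLCSS24} shifts the rectifier by a margin. Since our proof shows only that $L_{\vg}h$ is nonzero, quantitative bounds on such controllers would still call for an explicit expression such as \eqref{eq:product}.

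\end{document}
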